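# Tight Learning Error of Resampling with Geometric Median over Distributed Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard defense against Byzantine workers on non-i.i.d. data is to average the messages in random groups of size $s$ and return the geometric median of the averages. Existing analyses credit this resampling with dividing the outer variation $\delta^2$ by $s$. We show that it also changes the exponent with which the error depends on the number of directions in which the workers disagree. Let $\zeta^2$ be the largest outer variation in a single direction and $\alpha$ the fraction of Byzantine workers. We prove that the worst-case mean-square aggregation error is
$$\Theta\Big(\zeta^2\big[(1+\delta^2/\zeta^2)^{1/(2s+1)}-1\big]+s\alpha^2\delta^2\Big)$$
with absolute constants, whenever $s\alpha\le 1/4$ and the number of regular workers is at least $s^2$ and at least an absolute constant. The same expression gives the tight learning error of resampling combined with SAGA. Consequently, the usual choice $s\asymp1/\alpha$ is suboptimal when $\zeta\ll\delta$. For small $\alpha$, smaller groups lower the error from order $\alpha\delta^2$ to order $\alpha\zeta\delta\sqrt{\log(1+\delta^2/\zeta^2)}$.

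## I. Introduction

In federated learning, a central node trains a model from gradients computed by many workers. Some workers may be Byzantine and send arbitrary vectors, so the average is often replaced by the geometric median. When the regular workers hold different data, the geometric median is biased even if nobody attacks.

Peng, Wu, Ling and Chen [1] counter this bias with two devices. SAGA removes the sampling noise within each worker, and the resampling of He, Karimireddy and Jaggi [2] averages messages in groups of size $s$. Their bound on the learning error is proportional to $\delta^2/s$, where the outer variation $\delta^2$ bounds the trace of the covariance of the regular gradients.

A trace does not distinguish workers that disagree along one direction from workers that each differ in their own direction. The second situation is a natural model when workers hold different classes, as in the experiments of [1]. We therefore ask: *how much of the outer variation does the resampled geometric median actually pay for, and how does the answer change with $s$?*

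### A. Our contributions

Let $\zeta^2$ bound the largest eigenvalue of the covariance, and call $r:=\delta^2/\zeta^2$ the effective rank.

**C1)** We determine the worst-case aggregation error up to absolute constants. Without attacks it is of order $\zeta^2r^{1/3}$ for $s=1$, $\zeta^2r^{1/5}$ for $s=2$, and $\zeta^2\log(1+r)/s$ once $s\ge\log(1+r)$. Attacks add $s\alpha^2\delta^2$. Only second moments are assumed.

**C2)** We prove that the method of [1] converges linearly to a neighborhood of this size, and that the size cannot be improved.

**C3)** We derive a choice of $s$ that improves on the best known guarantee for this family of aggregators, $\mathcal O(\alpha\delta^2)$, by a factor of up to order $\sqrt{r/\log(1+r)}$. We also determine the order of the worst-case bias of geometric median-of-means under a finite covariance.

### B. Related works

The geometric median of group means was analyzed by Minsker [3] and applied to Byzantine-robust learning in [4]. Byrd-SAGA [5] combines the geometric median with SAGA, and [1] adds resampling. Karimireddy, He and Jaggi [6] show that bucketing, a variant with disjoint groups of workers, achieves error $\mathcal O(\alpha\delta^2)$ with $s\asymp1/\alpha$. Nearest neighbor mixing achieves the same order [7]. The matching lower bound in [6] uses a one-dimensional instance, where $\zeta=\delta$, so it does not conflict with C3.

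Spectral filters attain the smaller error $\mathcal O(\alpha\zeta^2)$ [8], using repeated eigenvector computations. Our subject is the resampled geometric median, and our lower bound quantifies how far it must remain from those filters.

The closest statistical work is that of Minsker and Strawn [9]. They bound the squared bias of the geometric median of an average of $s$ samples by $\mathcal O(\zeta^2/s)$ for three classes of absolutely continuous laws, using small-ball estimates. Such estimates are unavailable here, since the messages of finitely many workers form an atomic law. We show that their rate fails for general laws and determine by how much.

Lai, Rao and Vempala [10] showed that distant outliers move the geometric median of a Gaussian by order $\alpha\delta$. One of our two hard instances adapts their idea. The other adds high-dimensional noise to the two-point laws that are familiar from scalar mean–median inequalities [11], [12].

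## II. Problem Formulation and Preliminaries

There are $W=R+B$ workers. The $R$ regular workers form an unknown set $\mathcal R$, the others are Byzantine, and $\alpha:=B/W$. The task is to find
$$x^*=\arg\min_{x\in\mathbb R^p} f(x),\qquad f:=\frac1R\sum_{w\in\mathcal R}f_w,\qquad f_w:=\frac1J\sum_{j=1}^Jf_{w,j}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

**Geometric median.** A geometric median of $z_1,\dots,z_W$ is a minimizer of $\sum_w\|z_w-x\|$. For a random vector $X$, it is a minimizer of $\mathbb E\|X-x\|$. All results hold for any way of breaking ties.

**Two measures of variation.** For regular messages $\{z_w,w\in\mathcal R\}$, put
$$\bar z:=\frac1R\sum_{w\in\mathcal R}z_w,\qquad \Sigma:=\frac1R\sum_{w\in\mathcal R}(z_w-\bar z)(z_w-\bar z)^\top .$$
We call the messages *$(\zeta,\delta)$-bounded* if $\|\Sigma\|\le\zeta^2$ and $\operatorname{tr}\Sigma\le\delta^2$. We use the same term for a random vector with such a covariance. Since $\|\Sigma\|\le\operatorname{tr}\Sigma\le R\|\Sigma\|$, for messages we may and do assume $1\le r\le R$. Define
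$$\rho_s:=(1+r)^{1/(2s+1)}-1,\qquad C_{s\alpha}:=\frac{2-2s\alpha}{1-2s\alpha},\qquad \Psi_s:=\rho_s\zeta^2+C_{s\alpha}^2\,s\alpha^2\delta^2 .\tag{1}$$
When $s\alpha\le1/4$, we have $2\le C_{s\alpha}\le3$.

**Which variation hurts?** Without resampling or attacks, the answer is a cubic inequality, proved in Appendix D.

**Property 1.** *If $m$ is a geometric median of a $(\zeta,\delta)$-bounded random vector $X$, then $\|m-\mathbb EX\|^3\le\zeta^2\delta$.*

The following picture explains the exponent and suggests the effect of resampling. Appendix B makes it rigorous.

Let a small fraction $\varepsilon$ of the workers send the origin. Let the others send a common shift of length $t$ plus mutually orthogonal vectors of length $\delta$. The variance along the shift is $\zeta^2\approx\varepsilon t^2$. After resampling, a fraction $\varepsilon^s$ of the averages stays at the origin, and the rest pull on the median with net force about $t\sqrt s/\delta$. The median therefore remains at the origin as long as $t^{2s+1}\lesssim\zeta^{2s}\delta/\sqrt s$. Our main task is to show that no configuration is substantially worse.

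## III. Algorithm Development

We use the method of [1] and change only the choice of $s$.

**Resampling.** Make $s$ copies of each message, permute the $sW$ copies uniformly at random, and cut the list into $W$ groups of size $s$. Return the group averages $\tilde z_1,\dots,\tilde z_W$. The permutation is independent of the regular messages. The Byzantine messages may depend on it.

This is the sampling law whose variance factor is the constant $(W-1)/(sW-1)$ used in [1]. The pseudocode of [1] draws uniformly among the non-exhausted workers rather than among the remaining copies. That is a slightly different law, which we do not analyze.

**Algorithm 1.** Initialize $\phi^0_{w,j}=x^0$. At time $k$:

1. Each regular worker draws $i$ uniformly from $\{1,\dots,J\}$ and sends
$$v_w^k=f'_{w,i}(x^k)-f'_{w,i}(\phi^k_{w,i})+\frac1J\sum_{j}f'_{w,j}(\phi^k_{w,j}).$$
It sets $\phi^{k+1}_{w,i}=x^k$ and keeps its other stored points.
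2. The central node resamples the $W$ messages with a fresh permutation and computes a geometric median $G^k$ of the averages.
3. It updates $x^{k+1}=x^k-\gamma G^k$.

**Choice of $s$.** The analysis shows that $s$ should minimize $\Psi_s$. For small $\alpha>0$, this leads to
$$s^\star:=\left\lceil\frac1{8\alpha}\sqrt{\frac{\log(1+r)}{r}}\right\rceil .\tag{2}$$

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1** (Strong convexity and smoothness). The function $f$ is $\mu$-strongly convex, and every $f_{w,j}$ with $w\in\mathcal R$ has an $L$-Lipschitz gradient.

**Assumption 2** (Total and directional outer variation). For every $x$, the gradients $\{f_w'(x),w\in\mathcal R\}$ are $(\zeta,\delta)$-bounded.

With $\zeta=\delta$, Assumption 2 is exactly the outer variation assumption of [1].

### B. Concentration properties

Let $G$ be a geometric median of the resampled messages.

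**Lemma 1** (Upper bound). *There is an absolute constant $C_1$ such that, if $s\le R$, $B<W/(2s)$ and the regular messages are $(\zeta,\delta)$-bounded, then under every attack*
$$\mathbb E\|G-\bar z\|^2\le C_1\Psi_s .$$

Since $\rho_s\le r/(2s+1)$, we always have $\Psi_s\le C_{s\alpha}^2\delta^2/s$. Thus Lemma 1 contains the outer variation bound of [1] up to a constant. The next lemma shows that both terms of $\Psi_s$ are necessary, even for the bias.

**Lemma 2** (Lower bound). *There are absolute constants $c_1,C_2>0$ with the following property. If $s\alpha\le1/4$, $R\ge\max\{s^2,C_2\}$ and $p\ge r+1$, then there are $(\zeta,\delta)$-bounded regular messages, fixed Byzantine messages and a unit vector $e$ such that*
$$\langle\mathbb EG-\bar z,e\rangle\ge\sqrt{c_1\Psi_s}.$$

**Remark 1.** Lemma 1 cannot be obtained from the covariance of the group averages alone. Averaging divides both $\zeta^2$ and $\delta^2$ by about $s$, so Property 1 would keep the exponent $1/3$. The proof instead replaces the weights implicit in the geometric median by a mixture of product weights. A product weight of mean $T$ changes the density of each of its $s$ coordinates by a factor of at most $T^{-1/s}$, and this root produces the new exponent.

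The same argument settles the i.i.d. version of the question.

**Corollary 1.** *Let $s\ge1$, $r\ge1$ and $p\ge r+1$. Let $m_s$ be a geometric median of the average of $s$ independent copies of $X\in\mathbb R^p$. The supremum of $\|m_s-\mathbb EX\|^2$ over $(\zeta,\delta)$-bounded $X$ lies between $c\rho_s\zeta^2$ and $C\rho_s\zeta^2$.*

In particular, for $s\ge\log(1+r)$, dropping the distributional assumptions of [9] costs a factor of order $\log(1+r)$ in the squared bias, and no more.

**Remark 2.** Appendix A uses only that the number $N$ of regular copies satisfies $\max\{s,r\}\le N/s$, that there are at least $N/s$ groups, and that at most a fraction $s\alpha$ of them is contaminated. Hence Lemma 1 also holds for bucketing [6], provided that $s$ divides $W$ and $s\max\{s,r\}\le R$.

### C. Main theorem

**Theorem 1.** *Put $\Gamma:=2+4C_1(\rho_s+C_{s\alpha}^2s\alpha^2)$.*

*(i) Suppose that Assumptions 1 and 2 hold, $s\le R$, $B<W/(2s)$ and $0<\gamma\le\mu/(12JL^2\sqrt\Gamma)$. Then, under every attack, Algorithm 1 satisfies*
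$$\mathbb E\|x^k-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^k\|x^0-x^*\|^2+\frac{24C_1\Psi_s}{\mu^2}.$$

*(ii) Under the conditions of Lemma 2, there are a problem with $J=1$ satisfying Assumptions 1 and 2, and an attack, such that for every $x^0$ and every $0<\gamma\le1/\mu$,*
$$\liminf_{k\to\infty}\mathbb E\|x^k-x^*\|^2\ge\frac{c_1\Psi_s}{\mu^2}.$$

Tuning $s$ thus reduces to minimizing an explicit function.

**Corollary 2.** *Let $B\ge1$ and $\ell:=\log(1+r)$. For every $s$ with $s\alpha<1/2$, we have $\Psi_s\ge\max\{\alpha\zeta\delta\sqrt\ell,\ \alpha^2\delta^2\}$. Moreover:*

*(a) If $\alpha\le1/(8\sqrt{r\ell})$, then $s^\star\alpha\le1/4$ and $\Psi_{s^\star}\le11\alpha\zeta\delta\sqrt\ell$.*

*(b) If $s\alpha\le1/4$ and $\alpha\ge r^{-s/(2s+1)}$, then $\Psi_s\le10s\alpha^2\delta^2$.*

*(c) If $1/8\le s\alpha\le1/4$, then $\Psi_s\ge\alpha\delta^2/2$.*

By (b), $s=1$ is already order-optimal for $\alpha\ge r^{-1/3}$. The choice $s=2$, recommended in [1] and [2], extends this range to $\alpha\ge r^{-2/5}$. By (c), the choice $s\asymp1/\alpha$ gains nothing from a large effective rank. Table I summarizes the comparison.

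**Table I.** Learning error times $\mu^2$, up to constants, for $s\alpha\le1/4$.

| Group size | Previous bound | This paper |
|---|---|---|
| $s=1$ | $\delta^2$ [5] | $\zeta^{4/3}\delta^{2/3}+\alpha^2\delta^2$ |
| $s=2$ | $\delta^2$ [1] | $\zeta^{8/5}\delta^{2/5}+\alpha^2\delta^2$ |
| $s\ge\ell$ | $\delta^2/s$ [1] | $\zeta^2\ell/s+s\alpha^2\delta^2$ |
| tuned, $\alpha\le1/(8\sqrt{r\ell})$ | $\alpha\delta^2$ [1], [6] | $\alpha\zeta\delta\sqrt\ell$ |

**Remark 3.** The bounds match under the conditions of Lemma 2. Outside that range, in particular for $s>\sqrt R$ or $1/4<s\alpha<1/2$, we claim only the upper bound. The constants are not optimized, so the results describe scaling rather than numerical values at small $W$.

## V. Conclusions

We determined the order of the worst-case error of resampling followed by the geometric median, both for one aggregation and for the variance-reduced method built on it. Resampling lowers the dependence on the effective rank from $r^{1/3}$ to $r^{1/(2s+1)}$, while multiplying the cost of an attack by $s$. Balancing these effects calls for smaller groups than the trace-based theory prescribes. The sharp constants, and the exact order for groups larger than $\sqrt R$, remain open.

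## Appendix A. Proof of Lemma 1

Translate so that $\bar z=0$, and write $\rho:=\rho_s$ and $D:=\delta/\sqrt s$. From $(1+\rho)^{2s+1}=1+r\ge2$ we get
$$\frac15\le s\rho\le\frac r2,\qquad \log(1+r)\le3s\rho,\qquad r\le3s\rho(1+\rho)^{2s}.\tag{3}$$

Call a group *clean* if it contains no Byzantine copy. Condition on the positions of the Byzantine copies. There are then $M\ge W-sB$ clean groups, and they are uniformly random disjoint $s$-subsets of the $N=sR$ regular copies. The average $Y$ of a clean group satisfies $\mathbb E\|Y\|^2\le D^2$, by the variance formula for sampling without replacement.

We need three supporting lemmas.

**Lemma 3.** *Let $I_1,\dots,I_M$ be uniformly random disjoint $s$-subsets of an $N$-set, and let $g$ take values in a Euclidean space. Then*
$$\mathbb E\Big\|\frac1M\sum_{w=1}^Mg(I_w)-\mathbb Eg(I_1)\Big\|^2\le\frac2M\,\mathbb E\|g(I_1)\|^2 .$$

*Proof.* Assume $M\ge2$, so that $N\ge2s$. The pair $(I_1,I_2)$ is a uniformly random edge of the Kneser graph $K(N,s)$. Its adjacency eigenvalues are $(-1)^j\binom{N-s-j}{s-j}$ for $0\le j\le s$, where $j=0$ corresponds to the constants [13, Thm. 9.4.3]. After division by the degree, those with $j\ge1$ have modulus at most $s/(N-s)\le1/(M-1)$. Each of the $M(M-1)$ covariances is therefore at most $1/(M-1)$ times the variance of $g(I_1)$. ∎

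For vectors $X_1,\dots,X_s$ with average $Y$, a number $t>0$ and a unit vector $e$, define
$$Q:=\frac1{s^2}\sum_i\|X_i\|^2,\qquad U:=\frac1{s^2}\sum_{i\ne j}\langle X_i,X_j\rangle,\qquad A:=\sqrt{t^2+Q},$$
$$\theta:=\frac tA,\qquad y:=\frac{\langle Y,e\rangle}A,\qquad u:=\frac U{A^2},\qquad V:=\frac YA\,\mathbf 1_{\{|u|\le1\}},\qquad \hat u:=\min\{|u|,1\}.$$
Since $\|Y\|^2=Q+U$, we have $\|V\|^2\le2$. The quantities $\theta,V,\hat u$ do not depend on $e$.

**Lemma 4.** *For all such vectors,*
$$\frac{\|Y-te\|-\|Y\|}t\ \ge\ \Phi_e:=\frac\theta4-\langle V,e\rangle-13\langle V,e\rangle^2-13\hat u .$$

*Proof.* Denote the left-hand side by $\psi\in[-1,1]$. If $|u|>1$, then $\Phi_e<-1$ and we are done.

Otherwise let $a:=\|Y-te\|/A$. Then $a^2=1+u-2\theta y$, so $|1-a|\le\omega:=|u|+2|y|$. Also $\|Y\|/A=a-\theta\psi$. Taking the difference of the two squared norms gives $\psi(2a-\theta\psi)=\theta-2y$, that is,
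$$\psi=\frac\theta2(1+\psi^2)-y+\psi(1-a).$$
This identity first gives $|\psi|\le\theta+|y|+\omega$, and then
$$\psi\ge\frac\theta2-y-(\theta+|y|+\omega)\omega\ge\frac\theta4-y-\frac52\omega^2 .$$
Here we used $\theta\omega\le\theta/4+\omega^2$ and $|y|\le\omega/2$. Finally, $\omega^2\le5(y^2+u^2)$, $y=\langle V,e\rangle$ and $u^2\le\hat u$. ∎

**Lemma 5.** *There is an absolute constant $K\ge7$ with the following property. Let $X_1,\dots,X_s$ be either independent copies of a centered $(\zeta,\delta)$-bounded vector with $r\geq1$, or the members of a clean group with $s,r\le R$. If $K\zeta\sqrt\rho\le t\le D$, then for every unit vector $e$,*
$$\mathbb E\Phi_e\ge\frac t{16D}.$$

*Proof.* In both models, Jensen's inequality gives $\mathbb E\theta\ge t/\sqrt{t^2+D^2}\ge t/(2D)$. Since $\|V\|\le\sqrt2$, we have $\Phi_e\ge\theta/4-20|y|-13|u|$. It therefore suffices to prove
$$\mathbb E(|y|+|u|)\le\frac CK\,\mathbb E\theta\tag{4}$$
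with $C$ independent of $K$, and then to take $K$ large. Steps 1–3 treat the independent model.

*Step 1: product weights.* For $v>0$, put
$$\chi_v(x):=\exp\Big(-\frac{v\|x\|^2}{s^2t^2}\Big),\qquad Z_v:=\mathbb E\chi_v(X_1).$$
Let $\mathbb E_v$ denote expectation when the $X_i$ are independent, each with density $\chi_v/Z_v$ relative to its original law. The Gamma integral gives, for $g\ge0$,
$$\mathbb E[\theta g]=\frac1{\sqrt\pi}\int_0^\infty Z_v^s\,\mathbb E_v[g]\,v^{-1/2}e^{-v}dv,\qquad \mathbb E[\theta^2g]=\int_0^\infty Z_v^s\,\mathbb E_v[g]\,e^{-v}dv.\tag{5}$$
Define
$$a_v:=\frac{\zeta^2}{sZ_v},\qquad b_v:=\zeta^2\Big(\frac1{Z_v}-1\Big),\qquad h_v:=a_v+b_v,\qquad Q_v:=\mathbb E_vQ .$$
Let $m_v:=\mathbb E_vX_1$ and $\Sigma_v:=\mathbb E_vX_1X_1^\top$. As $\chi_v\le1$, we have $\|\Sigma_v\|\le sa_v$. Applying Cauchy–Schwarz in each direction to $m_v=\mathbb E[X_1(\chi_v/Z_v-1)]$ gives $\|m_v\|^2\le b_v$. Consequently,
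$$\mathbb E_v\langle Y,e\rangle^2\le h_v.\tag{6}$$
Expand $U^2$ according to whether its two index pairs share two, one or no indices. Since $\operatorname{tr}\Sigma_v=sQ_v$,
$$\mathbb E_vU^2\le\frac{2\operatorname{tr}\Sigma_v^2}{s^2}+\frac{4m_v^\top\Sigma_vm_v}s+\|m_v\|^4\le2a_vQ_v+2h_v^2.\tag{7}$$

*Step 2: averaging over $v$.* Let $d\nu:=(2\pi v)^{-1/2}e^{-v/2}dv$, a probability measure on $(0,\infty)$. Both $v^{-1/2}e^{-v}dv$ and $e^{-v}dv$ are at most $C\,d\nu$. Put
$$T:=\int Z_v^s\,d\nu=\mathbb E(1+2Q/t^2)^{-1/2}.$$
Then $t/(2D)\le T\le\mathbb E\theta$. By (3) and $K\ge7$,
$$(2/T)^2\le\frac{16D^2}{t^2}\le\frac{16r}{K^2s\rho}\le(1+\rho)^{2s}.\tag{8}$$
Jensen's inequality now gives $\int Z_v^{s-1}d\nu\le T^{1-1/s}\le(1+\rho)T$. Using $1/s\le5\rho$, we obtain
$$\int Z_v^sh_v\,d\nu\le\zeta^2T\Big[\Big(1+\frac1s\Big)(1+\rho)-1\Big]\le7\rho\zeta^2T\le\frac{7t^2T}{K^2}.\tag{9}$$

*Step 3: the two error terms.* By (5), (6), (9) and Cauchy–Schwarz, $\mathbb E|y|\le CT/K$.

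If $s=1$, then $u=0$. If $s\ge2$, differentiating in $v$ gives $Q_v=-st^2Z_v'/Z_v$, so
$$Z_v^sa_vQ_v=-\frac{\zeta^2t^2}{s-1}\,(Z_v^{s-1})'.$$
Integrate by parts against $v^{1/2}e^{-v}$. This function vanishes at both endpoints, and its derivative is at most $\frac12v^{-1/2}e^{-v}$. Since $2(s-1)\ge s$,
$$\int Z_v^sa_vQ_v\,v^{1/2}e^{-v}dv\le t^2\int Z_v^sa_v\,v^{-1/2}e^{-v}dv\le\frac{Ct^4T}{K^2}.$$
Also $\int Z_v^sv^{-1/2}e^{-v}dv\le CT$, so Cauchy–Schwarz yields
$$\int Z_v^s\sqrt{a_vQ_v}\,e^{-v}dv\le Ct^2T/K.$$
Together with (5), (7) and (9), this gives $\mathbb E|u|=t^{-2}\mathbb E[\theta^2|U|]\le CT/K$. Thus, in the independent model,
$$\mathbb E(|y|+|u|)\le CT/K,\tag{10}$$
and (4) follows.

*Step 4: clean groups.* Apply Steps 1–3 to independent uniform draws from the $N$ copies. A clean group has the law of these draws conditioned on being distinct copies. This event has probability at least $1-s^2/(2N)\ge1/2$. Hence (10) holds for a clean group with $C$ doubled.

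It remains to show that $\mathbb E\theta\ge T/8$ for a clean group. The set $\{v:Z_v^s\ge T/2\}$ contributes at least $T/2$ to $\int Z_v^sd\nu$. On this set, (8) gives $Z_v\ge1/(1+\rho)$, so each copy has reweighted probability at most $(1+\rho)/N$. By (3), the reweighted probability of a repeated copy is at most
$$\frac{s^2(1+\rho)}{2N}\le\frac{s^2+sr/2}{2N}\le\frac34 .$$
For these $v$, a clean group therefore satisfies $\mathbb E\prod_i\chi_v(X_i)\ge Z_v^s/4$. Since $\theta\ge\int\prod_i\chi_v(X_i)\,d\nu$, we conclude that $\mathbb E\theta\ge T/8$. ∎

*Proof of Lemma 1.* Let $F(x):=\sum_w\|\tilde z_w-x\|$, and let $Y_1,\dots,Y_M$ be the clean averages. We start with the standard bound used in [1], [5]. The triangle inequality gives
$$0\ge F(G)-F(0)\ge(2M-W)\|G\|-2\sum_{w\le M}\|Y_w\|,$$
and hence
$$\|G\|\le\frac{C_{s\alpha}}M\sum_{w\le M}\|Y_w\|,\qquad \mathbb E\|G\|^2\le C_{s\alpha}^2D^2.\tag{11}$$
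If $s\alpha>1/4$, then $D^2\le16s\alpha^2\delta^2$ and (11) suffices. Assume $s\alpha\le1/4$, so that $M\ge3W/4$, and set
$$t_1:=\max\{K\zeta\sqrt\rho,\ 64s\alpha D\}.$$
Then $t_1^2\le C\Psi_s$. If $t_1\ge D$, (11) again suffices.

Otherwise fix $t\in[t_1,D]$. Suppose that $\|G\|\ge t$, and let $e=G/\|G\|$. Convexity gives $F(te)\le F(0)$. Each contaminated group contributes at least $-t$ to $F(te)-F(0)$. By Lemma 4, the average $\bar\Phi_e$ of $\Phi_e$ over the clean groups satisfies
$$\bar\Phi_e\le\frac{W-M}M\le2s\alpha\le\frac t{32D}.$$
Lemma 5 then forces $\sup_e|\bar\Phi_e-\mathbb E\Phi_e|\ge t/(32D)$.

This supremum is at most $13$ times the sum of the norms of the deviations of the averages of $\theta$, $V$, $VV^\top$ and $\hat u$ from their means, using the Frobenius norm for $VV^\top$. All four quantities have norm at most $2$. By Lemma 3, the supremum has second moment at most $C/W$. Therefore
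$$\mathbb P(\|G\|\ge t)\le\frac{CD^2}{Wt^2}\qquad(t_1\le t\le D).$$
Integrating, and using $D^2/t_1^2\le r/(K^2s\rho)\le r$, we obtain
$$\mathbb E\min\{\|G\|,D\}^2\le t_1^2+\frac{CD^2}W\log r .$$
By (11) and Lemma 3 applied to $\|Y_w\|$, we also have $\mathbb E(\|G\|-3D)_+^2\le18D^2/M$. Since $\|G\|\le3\min\{\|G\|,D\}+(\|G\|-3D)_+$,
$$\mathbb E\|G\|^2\le Ct_1^2+\frac{CD^2}W(1+\log r).$$
Finally, $r\le W$ gives $D^2/W\le\zeta^2/s$, and (3) gives $1+\log r\le8s\rho$. The resulting bound $C\Psi_s$ is uniform in the conditioning. ∎

## Appendix B. Proof of Lemma 2

Keep $\rho=\rho_s$ and $D=\delta/\sqrt s$. Let $e_0,e_1,\dots,e_{\lfloor r\rfloor}$ be orthonormal, and put $\Lambda:=5\cdot168^2$. If at least $r$ workers are divided as evenly as possible into $\lfloor r\rfloor$ classes, each class holds at most a fraction $4/r$ of them.

### Case 1: $s\alpha^2\delta^2\ge\Lambda\rho\zeta^2$

By (3), $s\alpha\sqrt r\ge168$, so in particular $r\ge16$. Divide the regular workers evenly into $\lfloor r\rfloor$ classes, and let class $j$ send $(\delta/2)e_j$. These messages are $(\zeta,\delta)$-bounded. Let every Byzantine worker send $10s\delta e_0$.

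We first show that the clean averages do not cluster. Draw $2s$ regular copies independently, with classes $j_i,j_i'$ for $i\le s$, and set $\xi_i:=e_{j_i}-e_{j_i'}$. The $\xi_i$ are independent and centered. Their covariance has norm at most $8/r$ and trace at most $2$. Also $\|\xi_i\|^2\in\{0,2\}$, and it vanishes with probability at most $4/r$.

Thus $\|\sum_i\xi_i\|^2$ has mean at least $3s/2$ and variance at most $16s/r+32s^2/r$. By Chebyshev's inequality, it is at most $s$ with probability at most $192/r$. The $2s$ copies are distinct with probability at least $1-2s/R\ge1/2$, provided $C_2\ge16$. Two different clean averages therefore satisfy
$$\mathbb P(\|Y_1-Y_2\|\le D/2)\le384/r .$$
Let $n_G$ count the clean averages within distance $D/4$ of $G$. Any two of them are within $D/2$ of each other, so $\mathbb E[n_G(n_G-1)]\le384W^2/r$. It follows that
$$\mathbb En_G\le1+W\sqrt{384/r}\le21W/\sqrt r .$$

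Optimality of $G$ provides vectors $g_w$ with $\|g_w\|\le1$ and $\sum_wg_w=0$, where $g_w=(\tilde z_w-G)/\|\tilde z_w-G\|$ whenever $\tilde z_w\ne G$. The first inequality in (11) holds for any choice of origin, so $\|G\|\le3\delta/2$. Every contaminated group thus has $\langle g_w,e_0\rangle\ge1/2$.

Moreover, $G_0:=\langle G,e_0\rangle\ge0$, because $G$ lies in the convex hull of the averages. The $e_0$-coordinate of $\sum_wg_w=0$ gives
$$\frac{W-M}2\le n_G+\frac{4WG_0}D .$$
Since $\mathbb E(W-M)\ge W(1-(1-\alpha)^s)\ge Ws\alpha/2$,
$$\frac{4\,\mathbb EG_0}D\ge\frac{s\alpha}4-\frac{21}{\sqrt r}\ge\frac{s\alpha}8 .$$
As $\langle\bar z,e_0\rangle=0$ and $\Psi_s\le10(s\alpha D)^2$, the lemma holds with $e=e_0$.

### Case 2: $s\alpha^2\delta^2<\Lambda\rho\zeta^2$

Here $\Psi_s\le(1+9\Lambda)\rho\zeta^2$, so it suffices to produce a bias of order $\zeta\sqrt\rho$. Let $\kappa\le1/128$ be an absolute constant fixed in Step 4, and take $C_2:=\kappa^{-8}$.

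*Step 1: reduction to $r\le\kappa^2R/s$.* Put $r':=\min\{r,\kappa^2R/s\}$, and define $\rho'$ from $r'$ as in (1). The conditions on $R$ give $r'\ge r^{1/4}$ and $r/r'\le s/\kappa^2$.

Let $a:=\log(1+\rho)$ and $a':=\log(1+\rho')$. Then $a\le4a'$ and $e^{a-a'}\le(s/\kappa^2)^{1/(2s+1)}\le2/\kappa$. Writing $\rho=a\int_0^1e^{ax}dx$ shows that $\rho\le8\rho'/\kappa$.

By concavity, $\rho'/r'\ge\rho/r$, so the case hypothesis $s\alpha^2<\Lambda\rho/r$ also holds for $r'$. We may therefore lower $\delta^2$ to $r'\zeta^2$ at the cost of a constant. From now on, assume $r\le\kappa^2R/s$.

*Step 2: the messages.* Choose an integer $1\le n\le R-1$ with
$$q:=\frac n{R-n}\in[\kappa\rho/4,\ \kappa\rho].$$
This is possible because (3) gives $1/(R-1)\le\kappa\rho\le R-1$, and consecutive values of $n/(R-n)$ differ by a factor of at most $4$. Put $\eta:=n/R$ and $\varepsilon:=1-\eta=1/(1+q)$. Since $q\ge\kappa/(20s)$, we have $n\ge\kappa R/(40s)\ge r$.

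Divide $n$ regular workers evenly into $\lfloor r\rfloor$ classes, of sizes $n_j$. Class $j$ sends $he_0+be_j$, where $h,b>0$ satisfy
$$h^2=\frac{\zeta^2}{4\eta\varepsilon},\qquad b^2=\frac{\delta^2}{16\eta}.$$
All other workers send $0$. In particular, the Byzantine workers duplicate a regular message, which is the sample-duplicating attack of [1].

The $e_0$-part of the regular messages has variance $\zeta^2/4$. The orthogonal part has second-moment matrix of norm at most $\zeta^2/4$ and trace $\delta^2/16$. Hence the messages are $(\zeta,\delta)$-bounded. Their mean satisfies
$$t:=\langle\bar z,e_0\rangle=\frac{\zeta\sqrt q}2\ge\frac{\zeta\sqrt{\kappa\rho}}4.\tag{12}$$

*Step 3: the median usually equals $0$.* Let $P_0$ be the probability that a given group contains only zeros. Since $s/\varepsilon\le s+r/2\le W/2$,
$$P_0\ge(\varepsilon-1/W)^s\ge\varepsilon^s/2 .$$
Also $r=\int_0^\rho(2s+1)(1+x)^{2s}dx\ge s\rho(1+q)^{2s}$, because $q\le\rho/2$. Therefore
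$$P_0^2\ge\frac{s\rho}{4r},\qquad WP_0^2\ge\frac1{20\kappa^2}.\tag{13}$$

Let $g$ be the unit vector in the direction of a group average, with $g=0$ for a zero average. Suppose that the group contains $m\ge1$ nonzero copies, of which $m_j$ are in class $j$. Its sum has norm at least $b\sqrt m$, so
$$0\le\langle g,e_0\rangle\le\frac hb\sqrt m,\qquad 0\le\langle g,e_j\rangle\le\frac{m_j}{\sqrt m}.$$
We have $\mathbb E\sqrt m\le\sqrt{s\eta}$, $\mathbb E[m_j\mid m]=mn_j/n$ and $\sum_j(n_j/n)^2\le4/r$. It follows that
$$\|\mathbb Eg\|^2\le s\eta\Big(\frac{h^2}{b^2}+\frac4r\Big)\le\frac{8sq}r\le32\kappa P_0^2\le\frac{P_0^2}4.\tag{14}$$

Let $\bar g$ be the average of $g$ over all $W$ groups, and let $\bar P$ be the fraction of zero groups. Convexity of the norm gives
$$F(x)-F(0)\ge W(\bar P-\|\bar g\|)\|x\|.$$
So $G=0$ whenever $\bar P>\|\bar g\|$. By (14), this can fail only if $\bar P$ or $\bar g$ deviates from its mean by at least $P_0/4$. Apply Lemma 3 to all $sW$ copies. With Chebyshev's inequality and (13), we get
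$$\mathbb P(G\ne0)\le\frac{64}{WP_0^2}\le1280\kappa^2 .$$

*Step 4: the bias.* By Lemma 1 and the case hypothesis, $\mathbb E\|G-\bar z\|^2\le C_3\rho\zeta^2$, where $C_3:=C_1(1+9\Lambda)$ does not depend on $\kappa$. Applying Cauchy–Schwarz on the event $G\ne0$ gives
$$\langle\bar z-\mathbb EG,e_0\rangle\ge(1-1280\kappa^2)\,t-36\kappa\zeta\sqrt{C_3\rho}.$$
By (12), this is at least $t/2$ for a sufficiently small absolute $\kappa$. The lemma holds with $e=-e_0$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(i).* We follow the Lyapunov argument of [1], [5]. Let $\mathbb E_k$ denote expectation given the past, and put
$$\Delta^k:=\|x^k-x^*\|^2,\qquad S^k:=\frac1{RJ}\sum_{w\in\mathcal R}\sum_j\|x^k-\phi^k_{w,j}\|^2,\qquad \sigma_k^2:=\frac1R\sum_{w\in\mathcal R}\|v_w^k-f_w'(x^k)\|^2 .$$
The error $v_w^k-f_w'(x^k)$ is the centered version of $f'_{w,i}(x^k)-f'_{w,i}(\phi^k_{w,i})$. Hence $\mathbb E_k\sigma_k^2\le L^2S^k$.

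The covariance of the regular messages has norm at most $2(\zeta^2+\sigma_k^2)$ and trace at most $2(\delta^2+\sigma_k^2)$. The ratio of the second bound to the first lies in $[1,r]$. The mean of these messages is within $\sigma_k$ of $f'(x^k)$. Applying Lemma 1 conditionally on the regular messages therefore gives
$$\mathcal E^k:=\mathbb E_k\|G^k-f'(x^k)\|^2\le4C_1\Psi_s+\Gamma L^2S^k.\tag{15}$$

Since $\gamma\le\mu/(2L^2)$, we have $\|x^k-\gamma f'(x^k)-x^*\|^2\le(1-3\gamma\mu/2)\Delta^k$. Young's inequality yields
$$\mathbb E_k\Delta^{k+1}\le(1-\gamma\mu)\Delta^k+\frac{2\gamma}\mu\mathcal E^k .$$
Each stored point is reset to $x^k$ with probability $1/J$. Using Young's inequality with factors $1+1/(2J)$ and $1+2J$,
$$\mathbb E_kS^{k+1}\le\Big(1-\frac1{2J}\Big)S^k+6J\gamma^2(L^2\Delta^k+\mathcal E^k).$$

Let $\beta:=12J\gamma\Gamma L^2/\mu$ and $T^k:=\Delta^k+\beta S^k$. The step size condition gives $6\beta J\gamma^2L^2\le\gamma\mu/2$. Thus the total coefficient of $\mathcal E^k$ in the bound on $\mathbb E_kT^{k+1}$ is at most $3\gamma/\mu$. By (15),
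$$\mathbb E_kT^{k+1}\le\Big(1-\frac{\gamma\mu}2\Big)\Delta^k+\Big(1-\frac1{4J}\Big)\beta S^k+\frac{12C_1\gamma\Psi_s}\mu .$$
As $\gamma\mu/2\le1/(4J)$, the first two terms are at most $(1-\gamma\mu/2)T^k$. Iterating from $S^0=0$ proves (i). ∎

*Proof of Theorem 1(ii).* Take the messages $z_w$ and the vector $e$ from Lemma 2. For $w\in\mathcal R$, let $f_w(x)=\frac\mu2\|x\|^2+\langle z_w,x\rangle$, so that $x^*=-\bar z/\mu$. With $J=1$, each regular worker sends $\mu x^k+z_w$. Let each Byzantine worker also send $\mu x^k+z_w$.

The set of geometric medians is translation equivariant, so Lemma 2 gives
$$\mathbb E\langle x^*-x^{k+1},e\rangle\ge(1-\gamma\mu)\,\mathbb E\langle x^*-x^k,e\rangle+\gamma\sqrt{c_1\Psi_s}.$$
Hence $\liminf_k\mathbb E\langle x^*-x^k,e\rangle\ge\sqrt{c_1\Psi_s}/\mu$. Jensen's inequality finishes the proof. ∎

*Proof of Corollary 2.* By (3), $\Psi_s\ge\ell\zeta^2/(3s)+4s\alpha^2\delta^2$. This gives the general lower bound and (c).

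For (a), put $x:=\sqrt{\ell/r}/(8\alpha)$, so that $x\ge\ell>1/2$. Then $x\le s^\star\le2x$, which gives $s^\star\alpha\le1/4$ and $\rho_{s^\star}=e^{\ell/(2s^\star+1)}-1\le\ell/x$. Therefore
$$\Psi_{s^\star}\le\ell\zeta^2/x+18x\alpha^2\delta^2\le11\alpha\zeta\delta\sqrt\ell .$$

For (b), use $\rho_s\le r^{1/(2s+1)}\le\alpha^2r$ and $C_{s\alpha}\le3$. ∎

## Appendix D. Proofs of Property 1 and Corollary 1

*Proof of Property 1.* Translate so that $m=0$. Let $t:=\|\mathbb EX\|$, which we may assume positive, and let $x:=\langle X,\mathbb EX\rangle/t$. Use the convention $0/0=0$.

Optimality of $0$ gives $\mathbb E[x/\|X\|]\le\mathbb P(X=0)$. Together with Cantelli's inequality, this yields
$$\mathbb E\frac{x_+}{\|X\|}\le\mathbb P(x\le0)\le\frac{\zeta^2}{\zeta^2+t^2}.$$
Optimality also gives $\mathbb E\|X\|\le\mathbb E\|X-\mathbb EX\|\le\delta$. By Hölder's inequality and Cauchy–Schwarz,
$$t^3\le(\mathbb Ex_+)^3\le(\mathbb E\sqrt{x_+})^2\,\mathbb Ex^2\le\mathbb E\frac{x_+}{\|X\|}\cdot\mathbb E\|X\|\cdot(\zeta^2+t^2)\le\zeta^2\delta .\qquad∎$$

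*Proof of Corollary 1.* Center $X$, let $Y$ be the average, and put $t:=K\zeta\sqrt{\rho_s}$. If $t>D$, then $\|m_s\|\le\mathbb E\|Y-m_s\|\le\mathbb E\|Y\|\le D<t$. Otherwise, Lemmas 4 and 5 give $\mathbb E\|Y-te\|>\mathbb E\|Y\|$ for every unit vector $e$. By convexity, again $\|m_s\|<t$.

For the lower bound, set $q:=\rho_s/128$, $\varepsilon:=1/(1+q)$ and $\eta:=1-\varepsilon$, and take $h,b$ as in Case 2 of Appendix B. Let $X=0$ with probability $\varepsilon$. Otherwise let $X=he_0+be_j$, with $j$ uniform on $\{1,\dots,\lfloor r\rfloor\}$. This vector is $(\zeta,\delta)$-bounded.

Now $P_0=\varepsilon^s$, and the calculations giving (14) and the first inequality in (13) apply with $\kappa=1/128$. Thus $\|\mathbb Eg\|<P_0$, so the unique geometric median of the average is $0$. On the other hand, $\|\mathbb EX\|^2\ge\zeta^2q/4=\rho_s\zeta^2/512$. ∎
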